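\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\kex}{\kappa_{\mathrm{ex}}}
\newcommand{\kpr}{\kappa_{\mathrm{pr}}}

\title{Finite test sets and proximity for integer D-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the integer D-optimality problem with an integer design matrix has a finite test set. One finite list of directions, depending only on the matrix, improves every nonsingular suboptimal design, for all budgets and all variable bounds. From a nonsingular start, best-improvement line search over this list reaches a global optimum in polynomially many iterations, although an iteration may be expensive. Also, every optimal solution of the continuous relaxation is within a distance of an optimal design that is independent of the budget and the bounds. For $m\ge5$ parameters and entries bounded by $\Delta\ge\max\{m,20\}$, this distance and the number of runs that must be exchanged to improve a design are both $\Delta^{\Theta(m^2)}$ in the worst case. Among Kiefer's criteria $\Phi_p$, $p\le1$, test sets and proximity of this kind exist for all integer matrices exactly when $p\ge0$. In particular, they fail for A-optimality.
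\end{abstract}

\section{Introduction}

Let $v_1,\dots,v_n\in\Z^m$ be the rows of a matrix $A$ of full column rank whose entries have absolute value at most $\Delta$. Put $M(x):=A\T\Diag(x)A$ and $f(x):=\ldet M(x)$. The subject of this paper is the problem
\begin{equation}\tag{D-Opt}\label{dopt}
\max\{f(x)\,:\,\e\T x=s,\ l\le x\le u,\ x\in\Z^n\},
\end{equation}
where $s$ and $0\le l\le u$ are integer. Rational data can be scaled to this form. In statistical terms, $x_i$ counts the runs of experiment $i$, and $M(x)$ is the information matrix of the design $x$. We call $x$ \emph{nonsingular} if $M(x)\succ0$, and we assume throughout that a nonsingular feasible design exists.

Algorithms for \eqref{dopt} rely on two tools: the exchange of runs, which goes back to Fedorov \cite{Fedorov}, and the continuous relaxation, which drives branch-and-bound (B\&B); see \cite{Welch,SH,PFL}. Ponte, Fampa and Lee \cite{PFL} went beyond single exchanges by carrying out an integer line search along a general direction $g$ with $\e\T g=0$. They treated directions with two or three nonzeros and left the choice of good directions open. They also pointed out that their $\Gamma$-bound needs a binary reformulation whose size grows with $u-l$. This raises two questions.
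\begin{itemize}
\item Is there a finite list of directions, depending only on $A$, for which every local optimum is a global optimum? Such a list is called a \emph{test set}.
\item Is the distance from an optimum of the relaxation to an optimal design bounded in terms of $A$ alone? Such a bound is called a \emph{proximity} bound.
\end{itemize}
There is reason for doubt. The function $f$ is not separable, and the bounds $l,u$ can force the eigenvalues of $M(x)$ to unrelated scales, so the Hessian of $f$ can be arbitrarily ill conditioned.

We answer both questions affirmatively, and we determine the worst-case order of the constants.
\begin{enumerate}
\item \eqref{dopt} has a finite test set. From any nonsingular feasible design, best-improvement line search over it finds an optimal design within $\lceil4nm\log(s\Delta^2)\rceil$ iterations (Thm.~\ref{thm:test}). Proximity holds, and a unit change of the budget changes an optimal design by a bounded amount (Thm.~\ref{thm:prox}).
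\item If $A$ is block diagonal, with blocks of bounded width and bounded entries, then \eqref{dopt} is solvable in polynomial time. Here $m$ and $n$ are unbounded, and $s,l,u$ are written in binary (Thm.~\ref{thm:block}).
\item Exchanges of at most $(2m\Delta)^{O(m^2)}$ runs always suffice, and the proximity distance obeys the same bound, for all $n,s,l,u$. For $m\ge5$ and $\Delta\ge20$, both can be as large as $\Delta^{\Omega(m^2)}$ (Thm.~\ref{thm:size}).
\item Among Kiefer's criteria $\Phi_p$, $p\le1$, finite test sets and proximity hold for all integer $A$ if and only if $p\ge0$. D-optimality, $p=0$, is the boundary case (Thm.~\ref{thm:kiefer}).
\end{enumerate}
The starting point is that, everywhere in the positive orthant, the negated Hessian of $f$ is a nonnegative combination of squares of \emph{the same finitely many integer linear forms}.

Earlier guarantees for exchange algorithms are approximation ratios \cite{MSTX,LZ}. For example, Lau and Zhou \cite{LZ} prove D-efficiency $(s-m-1)/s$ in the binary case. Work relating exact designs to the relaxation has bounded the efficiency of rounding \cite{PR} or the support of optimal designs for large $s$ \cite{HR}. Submodularity of $f$ gives bounds for B\&B \cite{Mak}, but it compares only designs obtained by adding runs. For fixed $m$ and $\Delta$, polynomial solvability follows by merging equal rows and applying \cite{KP}. We know of no earlier test set or proximity bound for \eqref{dopt} that is uniform in $s,l,u$.

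For linear objectives, test sets are due to Graver \cite{Graver} and proximity to Cook, Gerards, Schrijver and Tardos \cite{CGST}. Both extend to separable convex minimization \cite{HS,MSW,HOW,HKW}, and \cite{MSW} covers sums of convex functions of integer linear forms. The function $f$ is outside this class (Example~\ref{ex}). The closest idea to ours is that of Lee, Onn, Romanchuk and Weismantel \cite{LORW}, who obtain test sets for quadratics whose cross terms have the right sign on sign-compatible directions. Once our exchange inequality is available, the deductions in \S\ref{sec:test} follow the pattern of \cite{CGST,MSW,HOW,EHK}. The new parts are the inequality itself, the sharp bounds, and the classification of criteria.

\medskip\noindent{\bf Organization.}
In \S\ref{sec:ineq} we prove the exchange inequality. In \S\ref{sec:test} we derive test sets, proximity and the block-diagonal algorithm. In \S\ref{sec:size} we determine how long the directions must be, and in \S\ref{sec:other} we treat other criteria. Two proofs are in the Appendix.

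\medskip\noindent{\bf Notation.}
We write $\e$ for an all-ones vector, $\e_i$ for a unit vector, and $N:=\{1,\dots,n\}$. Logarithms are natural, and $\ldet$ of a singular positive-semidefinite matrix is $-\infty$. For $S\subseteq N$, we put $x^S:=\prod_{i\in S}x_i$. The positive and negative parts of $g$ are $g^+,g^-\ge0$. Two vectors are \emph{sign-compatible} if no coordinate is positive in one and negative in the other. For $P\succ0$, we put $\|w\|_{P^{-1}}^2:=w\T P^{-1}w$.

\section{An exchange inequality and its properties}\label{sec:ineq}

For $S\subseteq N$ with $|S|=m-1$, let $w_S\in\Z^m$ be the vector for which $w_S\T y$ is the determinant of the matrix with rows $v_i\T$ ($i\in S$) and $y\T$. For two such sets, define the integer linear form
\[
\ell_{S,T}(g):=w_S\T M(g)\,w_T=\sum_{i\in N}(w_S\T v_i)(w_T\T v_i)\,g_i .
\]

\begin{lemma}\label{lem:hess}
For $x>0$ and $g,h\in\R^n$,
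\[
-\,g\T\nabla^2f(x)\,h=\frac{1}{(\det M(x))^2}\sum_{S,T}x^Sx^T\,\ell_{S,T}(g)\,\ell_{S,T}(h).
\]
\end{lemma}

\begin{proof}
Write $M:=M(x)$. For every $y\in\R^m$, the matrix-determinant lemma and the Cauchy--Binet formula give
\[
y\T\adj(M)\,y=\det(M+yy\T)-\det M=\sum_Sx^S(w_S\T y)^2 .
\]
This is the classical expansion $M^{-1}=(\det M)^{-1}\sum_Sx^Sw_Sw_S\T$. Substitute it for both inverses in
$-g\T\nabla^2f(x)h=\tr\big(M^{-1}M(g)M^{-1}M(h)\big)$.
\end{proof}

We call $g,h\in\R^n$ \emph{aligned} if they are sign-compatible and $\ell_{S,T}(g)\,\ell_{S,T}(h)\ge0$ for all $S,T$. This relation depends only on $A$.

\begin{theorem}\label{thm:exch}
If $g,h$ are aligned, $x\ge0$ and $x+g+h\ge0$, then
\[
\det M(x+g)\,\det M(x+h)\ \ge\ \det M(x)\,\det M(x+g+h).
\]
\end{theorem}

\begin{proof}
By continuity, we may replace $x$ by $x+\varepsilon\e$ with $\varepsilon>0$. For $a,b\in[0,1]$, each coordinate of $x+ag+bh$ lies between those of $x$ and $x+g+h$, so it is positive. By Lem.~\ref{lem:hess}, $\partial_a\partial_bf(x+ag+bh)\le0$. Integrate over $[0,1]^2$.
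\end{proof}

The submodular inequality for $f$ has the same shape, but it is restricted to $g,h\ge0$. In contrast, finitely many rational cones, each consisting of mutually aligned vectors, cover all of $\R^n$. This includes the directions that preserve the budget.

\section{Local-search directions that certify optimality}\label{sec:test}

At no extra cost, we treat the more general problem
\begin{equation}\tag{P}\label{P}
\max\Big\{F(x):=f(x)+\sum_{i\in N}c_i(x_i)\,:\,Bx=b,\ l\le x\le u,\ x\in\Z^n\Big\},
\end{equation}
where $B\in\Z^{k\times n}$ and each $c_i:\R\to\R$ is concave. Thm.~\ref{thm:exch} and concavity of the $c_i$ show that, for $x,y\ge0$,
\begin{equation}\label{eq:exch}
F(x+g)+F(y-g)\ \ge\ F(x)+F(y)\qquad\text{whenever $g$ and $y-x-g$ are aligned.}
\end{equation}
In this situation, every coordinate of $x+g$ and of $y-g$ lies between those of $x$ and $y$.

\subsection{The test set}

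Let $L$ be the integer matrix whose rows are the forms $\ell_{S,T}$, the coordinate forms, and the rows of $B$. Each vector $\sigma$ of signs $\pm1$ defines a pointed rational cone
\[
C_\sigma:=\{g\in\R^n:\sigma_j(Lg)_j\ge0\text{ for all }j\}.
\]
These cones cover $\R^n$, and any two vectors of one cone are aligned. The \emph{Hilbert basis} $\mathcal H_\sigma$ consists of the nonzero integer vectors of $C_\sigma$ that are not sums of two nonzero integer vectors of $C_\sigma$. It is finite, and it has two further properties.
\begin{itemize}
\item[(H1)] Every vector of $C_\sigma$ is a nonnegative combination of at most $n$ elements of $\mathcal H_\sigma$ (Carath\'eodory's theorem).
\item[(H2)] Every integer vector of $C_\sigma$ is a nonnegative integer combination of at most $2n-1$ elements of $\mathcal H_\sigma$ \cite{CFS}.
\end{itemize}
Define
\[
\mathcal H:=\bigcup_\sigma\mathcal H_\sigma,\qquad \mathcal G:=\{g\in\mathcal H:Bg=0\},\qquad \gamma:=\max_{g\in\mathcal H}\|g\|_\infty .
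\]
These depend only on $A$ and $B$. If a vector $d$ with $Bd=0$ is decomposed as in (H1) or (H2), then every element used is in $\mathcal G$, because the images under $B$ are sign-compatible.

\begin{theorem}\label{thm:test}
Let $x$ be a nonsingular feasible solution of \eqref{P}, and let $F^*$ be the optimal value.
\begin{itemize}
\item[(a)] $x$ is optimal if and only if no feasible $x+g$ with $g\in\mathcal G$ has $F(x+g)>F(x)$.
\item[(b)] If $x$ is not optimal, then some feasible $x+\alpha g$, with $g\in\mathcal G$ and $\alpha$ a positive integer, satisfies
$F(x+\alpha g)-F(x)\ge(F^*-F(x))/(2n-1)$.
\item[(c)] For \eqref{dopt}, moving repeatedly to the best feasible point $x+\alpha g$ of this form reaches an optimal design within $\lceil4nm\log(s\Delta^2)\rceil$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $x$ is not optimal, and let $y$ be optimal. By (H2), $y-x=\sum_{j=1}^t\alpha_jg^j$, where $t\le2n-1$, the $\alpha_j$ are positive integers, and the $g^j\in\mathcal G$ lie in one cone $C_\sigma$. Adding any partial sum to $x$ gives a feasible point. By \eqref{eq:exch},
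\[
F(x+\alpha_tg^t)+F(y-\alpha_tg^t)\ge F(x)+F(y),
\]
so both terms on the left are finite. Induction on $t$ yields
\[
F(y)-F(x)\le\sum_{j=1}^t\big(F(x+\alpha_jg^j)-F(x)\big),
\]
which proves (b). If $x+\alpha g$ is feasible and better than $x$, then so is $x+g$, by concavity. This proves (a).

For (c), every nonsingular feasible design has an integer determinant between $1$ and $R:=(s\Delta^2)^m$, by Hadamard's inequality. So the initial gap is at most $\log R$, and any positive gap is at least $1/R$. By (b), after $4n\log R$ or more iterations the gap is at most $R^{-2}\log R<1/R$.
\end{proof}

\begin{example}\label{ex}
Consider straight-line regression at the points $-1,0,1$, so that $A$ has rows $(1,-1)$, $(1,0)$, $(1,1)$, and let $B=\e\T$. Up to scaling, the forms $\ell_{S,T}$ are
\[
g_1,\quad g_2,\quad g_3,\quad g_2+4g_3,\quad g_1+g_3,\quad 4g_1+g_2 .
\]
The set $\mathcal G$ consists of the directions $\e_i-\e_j$ with $i\ne j$, together with
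\[
\pm(1,-2,1),\quad\pm(2,-3,1),\quad\pm(1,-3,2),\quad\pm(3,-4,1),\quad\pm(1,-4,3).
\]
The first of these is of the type used in the experiments of \cite{PFL}.

Here $f=\log q$, where $q=x_1x_2+x_2x_3+4x_1x_3$ is nondegenerate and irreducible. If $f$ were a sum of $r$ functions of one linear form each, then $r$ derivatives in suitable nonzero directions would annihilate it. But every such derivative of $\log q$ has a pole of order $r$ along $q=0$. So even this example is outside the class treated in \cite{MSW}.
\end{example}

\subsection{Proximity and variable-bound tightening}

\begin{theorem}\label{thm:prox}
\begin{itemize}
\item[(a)] For every optimal solution $\hat x$ of the continuous relaxation of \eqref{P}, some optimal solution $z$ of \eqref{P} has $\|z-\hat x\|_\infty\le n\gamma$.
\item[(b)] Let $x$ be optimal for \eqref{P}, and suppose that \eqref{P} has a nonsingular feasible solution when $b$ is replaced by $b'$. Then some optimal solution $x'$ for $b'$ has $\|x'-x\|_\infty\le\gamma\|b'-b\|_1$.
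\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $y$ be optimal for \eqref{P}. By (H1), $y-\hat x=\sum_{j}\alpha_jg^j$, with at most $n$ vectors $g^j\in\mathcal G$ from one cone and $\alpha_j\ge0$. Put $g:=\sum_j\lfloor\alpha_j\rfloor g^j$. The point $\hat x+g$ is feasible for the relaxation, so $F(\hat x+g)\le F(\hat x)$. By \eqref{eq:exch}, the feasible integer point $z:=y-g$ has $F(z)\ge F(y)$. Clearly $\|z-\hat x\|_\infty\le n\gamma$.

(b) Let $y$ be optimal for $b'$, and write $y-x$ as a sum of elements of one $\mathcal H_\sigma$, with repetitions. Let $g$ be the sum of the terms in the kernel of $B$. The images of the other terms are nonzero, integer and sign-compatible, and they add up to $b'-b$. So there are at most $\|b'-b\|_1$ of them. Because $F(x+g)\le F(x)$, inequality \eqref{eq:exch} shows that $x':=y-g$ is optimal for $b'$.
\end{proof}

\begin{remark}
By (a), the bounds $\hat x_i-n\gamma\le x_i\le\hat x_i+n\gamma$ can be imposed without changing the optimal value. Unlike the tightening rule of \cite{PFL}, this requires neither an incumbent nor nonzero dual multipliers, so it also applies to variables that are strictly between their bounds. Afterwards, the binary reformulation needed for the $\Gamma$-bound has at most $2n^2\gamma$ free variables. The size of a B\&B tree that branches on variables is then bounded independently of $s,l,u$.
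\end{remark}

\subsection{Block-diagonal design matrices}

Suppose that the columns of $A$ are partitioned into blocks and that each row is supported in one block. This is the case when many separate regression models compete for common resources.

\begin{theorem}\label{thm:block}
Fix $m_0$, $k$ and $\Delta$. Suppose that every block has at most $m_0$ columns, that the entries of $A$ and $B$ are at most $\Delta$ in absolute value, and that all $c_i$ are zero. Given a nonsingular feasible solution, \eqref{P} can be solved in time polynomial in the binary length of the input. For \eqref{dopt}, no starting solution needs to be given.
\end{theorem}

The proof is in the Appendix.

\section{The length of the directions}\label{sec:size}

We return to \eqref{dopt}. Consider all instances with $m$ columns and entries bounded by $\Delta$, with arbitrary $n,s,l,u$. Over these instances, define:
\begin{itemize}
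\item $\kex(m,\Delta)$, the supremum of the $1$-norm distance from a nonsingular suboptimal feasible design to the nearest better feasible design;
\item $\kpr(m,\Delta)$, the supremum of the $\infty$-norm distance from an optimal solution of the relaxation to the nearest optimal design.
\end{itemize}

\begin{theorem}\label{thm:size}
There is an absolute constant $c$ such that $\kex(m,\Delta)$ and $\kpr(m,\Delta)$ are both at most $(2m\Delta)^{cm^2}$. If $m\ge5$ and $\Delta\ge20$, then both are at least
\[
\tfrac1{16}\,\lfloor\Delta/2\rfloor^{\lfloor(m-1)/2\rfloor^2-1}.
\]
In particular, both are $\Delta^{\Theta(m^2)}$ when $m\ge5$ and $\Delta\ge\max\{m,20\}$.
\end{theorem}

\subsection{The upper bound}

The coefficients of $\ell_{S,T}$ can have order $\Delta^{2m}$, so a direct determinant estimate for $\mathcal G$ would put $m^3$ in the exponent. We therefore use a different set of directions, and we let the choice of direction depend on the two designs being compared. Put
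\begin{gather*}
\rho:=(m^2+2)\big((m^2+1)\Delta^2\big)^{m^2+1},\\
K:=\Big(\sqrt2+m\cdot m!\,\Delta^m\sqrt{32mn^3\rho}\Big)^2,\qquad \kappa:=4n^2\rho K.
\end{gather*}

\begin{lemma}\label{lem:short}
Let $x,y\in\R^n_+$ satisfy $\e\T x=\e\T y$ and $\|y-x\|_1\ge\kappa$. Then there is a nonzero $g\in\Z^n$, with $\e\T g=0$ and $\|g\|_1\le\rho$, such that $g$ and $y-x-g$ are sign-compatible and
\[
\det M(x+g)\,\det M(y-g)\ge\det M(x)\,\det M(y).
\]
\end{lemma}

\begin{proof}
There are finitely many candidates for $g$. So, by adding $\varepsilon\e$ to both vectors and letting $\varepsilon\to0$, we may assume $x,y>0$. Put $P:=M(x)$, $Q:=M(y)$, $d:=y-x$ and $\tau:=\|d\|_1$.

\emph{Step 1: choice of $g$.}
For $i,j\in N$, let $\phi_{ij}:=x_iy_j\,v_i\T(P^{-1}-Q^{-1})v_j$. Then
\[
\textstyle\sum_{i,j}\phi_{ij}v_iv_j\T=P(P^{-1}-Q^{-1})Q=M(d).
\]
So $(d,\phi)$ solves the homogeneous system
\begin{equation}\label{eq:lift}
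\e\T g=0,\qquad M(g)=\textstyle\sum_{i,j}\psi_{ij}v_iv_j\T
\end{equation}
in the variables $(g,\psi)$. This system has $m^2+1$ equations and at most $2n^2$ variables, and its coefficients are integers bounded by $\Delta^2$.

Every solution of a homogeneous linear system is a nonnegative combination of support-minimal solutions that are sign-compatible with it, with no more terms than there are variables \cite{Rock}. By Cramer's rule, each support-minimal solution of \eqref{eq:lift} can be scaled to an integer vector of $1$-norm at most $\rho$. In such a decomposition of $(d,\phi)$, choose the term $\lambda\cdot(g,\psi)$ that maximizes $\lambda\|g\|_1$. Then $g\ne0$ and
\begin{equation}\label{eq:lambda}
\lambda\le\tau\le2n^2\rho\lambda,\qquad\text{so}\qquad\lambda\ge2K\ge16m .
\end{equation}
In particular, $g$ and $d-g$ are sign-compatible.

Let $G:=M(g)$ and $\Theta:=\|P^{-1/2}GQ^{-1/2}\|_F^2$. Since $\psi_{ij}\phi_{ij}\ge\lambda\psi_{ij}^2$, we have
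\begin{equation}\label{eq:first}
\tr(P^{-1}G)-\tr(Q^{-1}G)=\sum_{i,j}\frac{\psi_{ij}\phi_{ij}}{x_iy_j}\ \ge\ \lambda\sum_{i,j}\frac{\psi_{ij}^2}{x_iy_j}\ \ge\ \lambda\Theta .
\end{equation}
For the last inequality, note that $P^{-1/2}GQ^{-1/2}=U\T\Psi V$, where $\Psi_{ij}:=\psi_{ij}/\sqrt{x_iy_j}$, and both $U:=\Diag(x)^{1/2}AP^{-1/2}$ and $V:=\Diag(y)^{1/2}AQ^{-1/2}$ have orthonormal columns.

\emph{Step 2: the case of a large gain.}
Let $G^\pm:=M(g^\pm)$. From $\lambda g^-\le x$ and $\lambda g^+\le y$, we get $\lambda G^-\preceq P$ and $\lambda G^+\preceq Q$. Hence
\[
M(x+g)\succeq(1-1/\lambda)(P+G^+),\qquad M(y-g)\succeq(1-1/\lambda)Q .
\]
If $\tr(P^{-1}G^+)\ge8m/\lambda$, it follows that
\[
\frac{\det M(x+g)\det M(y-g)}{\det P\,\det Q}\ge\Big(1-\frac{2m}\lambda\Big)\Big(1+\frac{8m}\lambda\Big)\ge1,
\]
and we are done. The case $\tr(Q^{-1}G^-)\ge8m/\lambda$ is symmetric.

So assume that both traces are less than $8m/\lambda$. Then all eigenvalues of $P^{-1}G$ and of $Q^{-1}G$ lie in $[-\frac12,\frac12]$. Moreover, because $g$ is integer,
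\begin{equation}\label{eq:lev}
\|v_i\|_{P^{-1}}^2\le8m/\lambda\quad\text{and}\quad\|v_i\|_{Q^{-1}}^2\le8m/\lambda\qquad\text{whenever }g_i\ne0 .
\end{equation}

\emph{Step 3: the two norms are comparable on the relevant subspace.}
Let $W$ be the span of the $v_i$ with $g_i\neq0$. We claim that
\begin{equation}\label{eq:comp}
\|w\|_{P^{-1}}^2\le K\|w\|_{Q^{-1}}^2\quad\text{and}\quad\|w\|_{Q^{-1}}^2\le K\|w\|_{P^{-1}}^2\qquad\text{for all }w\in W .
\end{equation}
By symmetry, it suffices to prove the first inequality. Put $E:=\|w\|_{Q^{-1}}^2$ and $\theta_i:=y_iv_i\T Q^{-1}w$. Then $w=\sum_i\theta_iv_i$ and $\sum_i\theta_i^2/y_i=E$. Let $J:=\{i:y_i\ge2\tau\}$, and split $w$ into
\[
w':=\sum_{i\in J}\theta_iv_i,\qquad w'':=\sum_{i\notin J}\theta_iv_i .
\]
For $i\in J$, we have $x_i\ge y_i/2\ge\tau\ge\lambda$. Since $U$ has orthonormal columns,
\[
\|w'\|_{P^{-1}}^2\le\sum_{i\in J}\theta_i^2/x_i\le2E .
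\]
By the Cauchy--Schwarz inequality, $\|w''\|_\infty\le\Delta\sqrt{2n\tau E}$.

The vector $w''=w-w'$ lies in the span of the $v_i$ with $g_i\ne0$ or $i\in J$. Each of these rows has $\|v_i\|_{P^{-1}}^2\le8m/\lambda$, either by \eqref{eq:lev} or because $x_i\ge\lambda$. Expand $w''$ in a basis chosen from these rows. By Cramer's rule, the coefficients are at most $m!\,\Delta^{m-1}\|w''\|_\infty$ in absolute value. Using \eqref{eq:lambda}, we obtain
\[
\|w''\|_{P^{-1}}\le m\cdot m!\,\Delta^m\sqrt{2n\tau E}\,\sqrt{8m/\lambda}\le m\cdot m!\,\Delta^m\sqrt{32mn^3\rho E}.
\]
The triangle inequality gives \eqref{eq:comp}.

\emph{Step 4: conclusion.}
The columns of $GP^{-1/2}$ and of $GQ^{-1/2}$ lie in $W$. Applying \eqref{eq:comp} to them shows that $\tr\big((P^{-1}G)^2\big)$ and $\tr\big((Q^{-1}G)^2\big)$ are both at most $K\Theta$. Now use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, together with \eqref{eq:first}:
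\[
f(x+g)-f(x)+f(y-g)-f(y)\ \ge\ (\lambda-2K)\,\Theta\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:size}]
Suppose first that the rows of $A$ are distinct. Then $n\le(2\Delta+1)^m$, so $\kappa\le(2m\Delta)^{O(m^2)}$.

Let $x$ be nonsingular, feasible and suboptimal, and let $y$ be a better feasible design nearest to $x$ in the $1$-norm. Suppose that $\|y-x\|_1\ge\kappa$, and take $g$ from Lem.~\ref{lem:short}. Both $x+g$ and $y-g$ are feasible and nearer to $x$ than $y$ is, so neither is better than $x$. This contradicts $f(x+g)+f(y-g)\ge f(x)+f(y)>2f(x)$. Hence $\|y-x\|_1<\kappa$.

Next, let $\hat x$ be optimal for the relaxation, and let $z$ be an optimal design nearest to it in the $1$-norm. If $\|z-\hat x\|_1\ge\kappa$, then Lem.~\ref{lem:short} and $f(\hat x+g)\le f(\hat x)$ show that $z-g$ is a nearer optimal design. Hence $\|z-\hat x\|_1<\kappa$.

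In general, merge each class of equal rows into one variable, adding up the bounds. An integer move in the merged problem lifts to a move with the same $1$-norm, which settles $\kex$. For $\kpr$, take an optimal merged design within $\kappa$ of the class sums of $\hat x$. Change the coordinates of $\hat x$ monotonically within each class until the class sums equal those of that design. Then round the coordinates up or down, preserving these integer sums. The result is an optimal design within $\infty$-norm distance $\kappa+1$ of $\hat x$.
\end{proof}

\subsection{The lower bound}

We place a geometric chain of equations, a standard device for linear integer programs, in $\Omega(m^2)$ entries of the information matrix.

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:size}]
Let $r:=\lfloor(m-1)/2\rfloor$, $t:=r^2$ and $D:=\lfloor\Delta/2\rfloor\ge10$. Number the cells of an $r\times r$ array so that consecutive cells share a row or a column, and let $E_1,\dots,E_t$ be the corresponding matrix units. For $j<t$, write $E_j-DE_{j+1}=\alpha_j\beta_j\T$, where $\alpha_j,\beta_j\in\Z^r$ have squared norms $1$ and $1+D^2$ in some order. Write $E_t=\alpha_t\beta_t\T$ with standard unit vectors. The \emph{free} rows of $A$ are
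\[
2(\alpha_j,\pm\beta_j,0)\quad(j<t)\qquad\text{and}\qquad2(\alpha_t,\pm\beta_t,\pm D),
\]
with all choices of signs, and with a zero coordinate appended if $m$ is even. All of them have the same norm. Give them the bounds $0$ and $4D^{t-1}$.

For a symmetric matrix $Y$ of order $m$, let $Y_j$ be the entry in cell $j$ of the block with rows $1,\dots,r$ and columns $r+1,\dots,2r$. Put $\Lambda(Y):=\sum_jD^{t-j}Y_j$. Then $\Lambda(vv\T)=\pm4$ for the last four free rows, and $\Lambda(vv\T)=0$ for the other free rows. So every $g$ supported on the free rows satisfies
\begin{equation}\label{eq:Lambda}
|\Lambda(M(g))|\le4\|g\|_1\qquad\text{and}\qquad|\Lambda(M(g))|\le16\|g\|_\infty .
\end{equation}
Let $Z$ be the symmetric matrix with $Z_1=1$ and no nonzero entries other than this one and its mirror image. Let $g^*$ be $\pm2D^{j-1}$ on the rows with $j<t$ and $\pm D^{t-1}$ on the last four rows, the sign being that of $\beta_j$ in the row. Then $\e\T g^*=0$, and the sum telescopes to $M(g^*)=16Z$.

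Let $y$ have weight $2D^{t-1}$ on each free row. Add the rows $\e_a$ and $\e_a\pm\e_b$, with their weights fixed by $l_i=u_i$, so that $M(y)=\eta I+Z$. This is possible for every large integer $\eta$, because a diagonally dominant symmetric integer matrix with nonnegative diagonal is a nonnegative integer combination of the outer products of these rows. Let $s:=\e\T y$.

Every feasible point of the relaxation has information matrix $\eta I+Y$ with $\tr Y=0$. The matrix $Y=0$ is attained at $y-g^*/16$. By the arithmetic--geometric mean inequality, the optimal solutions of the relaxation are therefore those with $Y=0$.

For integer designs, $Y\equiv Z\pmod4$, and $Y$ ranges over a finite set that does not depend on $\eta$. We have
\[
\ldet(\eta I+Y)=m\log\eta-\|Y\|_F^2/(2\eta^2)+O(\eta^{-3}).
\]
So, for large $\eta$, a smaller value of $\|Y\|_F$ means a better design. The optimal designs are thus those with $Y=Z$. Since $\Lambda(Z)=D^{t-1}$, inequality \eqref{eq:Lambda} gives $\kpr\ge D^{t-1}/16$.

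Finally, the feasible design $y+g^*$ has $Y=17Z$ and is suboptimal. A better design has a matrix $Y'\ne17Z$ with $\|Y'\|_F\le\|17Z\|_F$. Hence $Y'_1\le13$ and $|Y'_j|\le17$ for all $j$, so
\[
\Lambda(17Z-Y')\ge\Big(4-\frac{17}{D-1}\Big)D^{t-1}\ge2D^{t-1}.
\]
By \eqref{eq:Lambda}, $\kex\ge D^{t-1}/2$.
\end{proof}

\begin{remark}
Replacing each row by binary copies does not shorten the distance to a better design. So there are binary instances, with some variables fixed, that have a suboptimal design at which every improving direction has $\Delta^{\Omega(m^2)}$ nonzeros. No list of directions with an absolute bound on their support is a test set in general.
\end{remark}

\section{Other design criteria}\label{sec:other}

For $p\le1$ and $p\ne0$, Kiefer's criterion $\Phi_p$ \cite{Kiefer} amounts to maximizing $F_p(x):=\frac1p\tr M(x)^p$. For $p<0$, singular designs have value $-\infty$. We set $F_0:=f$. The case $p=-1$ is A-optimality.

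\begin{theorem}\label{thm:kiefer}
Consider \eqref{dopt} with objective $F_p$.
\begin{itemize}
\item[(a)] For every integer $A$, there are a finite test set and a proximity bound that are valid for all $s,l,u$ and all $p\in[0,1]$.
\item[(b)] There is a $10\times5$ matrix $A$, with entries in $\{0,\pm1\}$, such that for every $p<0$ there is neither a finite test set nor a proximity bound valid for all $s,l,u$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Append the rows $\e_1,\dots,\e_m$ to $A$. Define alignment using this larger matrix, for directions that vanish on the new rows. Giving the new rows weight $t\ge0$, Thm.~\ref{thm:exch} shows that $x\mapsto\ldet(M(x)+tI)$ satisfies \eqref{eq:exch}. For $0<p<1$,
\[
F_p(x)=\frac{\sin\pi p}{\pi}\int_0^\infty\big(\ldet(M(x)+tI)-m\log t\big)\,t^{p-1}\,dt,
\]
so $F_p$ satisfies \eqref{eq:exch} as well. So does the linear function $F_1$. The proofs of Thm.~\ref{thm:test}(a) and Thm.~\ref{thm:prox}(a) use only \eqref{eq:exch} and concavity.
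\end{proof}

Integral representations of this kind were used in \cite{FG} to prove submodularity of spectral functions. Part (b) is proved in the Appendix. It shows that our results do not follow from concavity and rational data alone.

\section{Conclusion}

For integer data, the D-optimality problem has the same kind of local optimality certificates, augmentation bounds and proximity bounds as a linear integer program. The line search of \cite{PFL} becomes an exact algorithm once it is given a suitable finite list of directions.

These results are structural, and we have not carried out computational experiments. By Thm.~\ref{thm:size}, the worst-case constants are necessarily very large. They can be small for particular matrices, as in Example~\ref{ex}. It would be useful to determine them for the incidence matrices of graphs, which model the maximization of the number of spanning trees. It would also be interesting to know whether a few of the forms $\ell_{S,T}$ can supply effective search directions or branching disjunctions in practice.

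\section*{Appendix}

\begin{proof}[Proof of Thm.~\ref{thm:block}]
The objective is a sum of one log-determinant per block. So \eqref{eq:exch} and Thm.~\ref{thm:test}(b) remain valid if $L$ is built from the forms of the individual blocks, the coordinate forms, and the rows of $B$. We first bound the elements of the resulting set $\mathcal G$.

A \emph{Graver element} of an integer matrix is a nonzero integer kernel vector that is not a sum of two nonzero sign-compatible integer kernel vectors. Every integer kernel vector is a sign-compatible sum of Graver elements. By \cite{EHK}, if the matrix has $r$ rows and entries bounded by $\delta$, then its Graver elements have $1$-norm at most $(2r\delta+1)^r$.

For block $\beta$, let the rows of $L_\beta$ be its distinct forms $\ell_{S,T}$. The vectors $w_S$ have entries bounded by $m_0!\,\Delta^{m_0}$. Hence the number of rows of $L_\beta$ and its entries are bounded in terms of $m_0$ and $\Delta$. So the Graver elements of $(L_\beta\ \ {-I})$ have $1$-norm at most a constant $\gamma_0$.

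Let $g\in\mathcal G$, with part $g^\beta$ in block $\beta$. Decompose each $(g^\beta,L_\beta g^\beta)$ into sign-compatible Graver elements. This writes $g=h^1+\dots+h^q$, with nonzero, mutually aligned vectors $h^j$ of $1$-norm at most $\gamma_0$. The vectors $Bh^j$ add up to zero. No nonempty proper subfamily of them does, because $g$ belongs to a Hilbert basis. Thus $\e$ is a Graver element of $(Bh^1,\dots,Bh^q)$, and
\[
\|g\|_1\le\gamma_1:=\gamma_0(2k\Delta\gamma_0+1)^k .
\]

In each iteration, we find the best feasible point $x+\alpha g$, where $\alpha\le\|u\|_\infty$ is a power of two, $g$ is integer, $Bg=0$ and $\|g\|_1\le\gamma_1$. For each $\alpha$, this is a dynamic program over the blocks. Its state consists of the partial sums of $Bg$ and of $\|g\|_1$, so it has a constant number of values. Each block has at most $(2n+1)^{\gamma_1}$ choices, and products of integer determinants can be compared exactly. So an iteration takes polynomial time.

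By concavity, rounding the step length of Thm.~\ref{thm:test}(b) down to a power of two retains at least half of the gain. Each iteration therefore closes at least a fraction $1/(4n)$ of the gap. As in Thm.~\ref{thm:test}(c), $O(nm\log(2\|u\|_1\Delta^2))$ iterations suffice.

For \eqref{dopt}, a starting design is found greedily. Begin with $l$, add single runs of available rows that increase the rank until it is $m$, and distribute the rest of the budget arbitrarily within the bounds.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:kiefer}(b)]
Let $r:=-p>0$, so that we minimize $\tr M(x)^{-r}$. Fix an even integer $\nu\ge6$, and let the integer $\eta$ tend to infinity. The rows of $A$ are as follows.
\begin{itemize}
\item The rows $\e_1+\e_4$ and $\e_2+\e_5$ are fixed at weight $1$.
\item The rows $\e_4$ and $\e_5$ are fixed at weight $\eta-1$.
\item The six rows $\e_1$, $\e_2$, $\e_4\pm\e_3$, $\e_5\pm\e_3$ share $3\nu-1$ runs, with lower bounds $0$. The two rows $\e_4\pm\e_3$ have upper bound $\nu/2-1$, and the other four have upper bound $3\nu-1$.
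\end{itemize}
Write $M:=M(x)$ and $a_i:=M_{ii}$ for $i\le3$, so that $a_1+a_2+a_3=3\nu+1$. Let $n_4$ and $n_5$ be the total weights on $\e_4\pm\e_3$ and on $\e_5\pm\e_3$. Then $a_3=n_4+n_5$, $M_{44}=\eta+n_4$ and $M_{55}=\eta+n_5$. Designs with $a_3=0$ are singular and can be ignored.

Let $C$ be the upper-right $3\times2$ block of $M$. Two eigenvalues of $M$ equal $\eta+O(1)$. The other three are within $O(\eta^{-2})$ of the eigenvalues of $\Diag(a)-CC\T/\eta$. Therefore
\[
\tr M^{-r}=2\eta^{-r}+\sum_{i=1}^3a_i^{-r}+\frac r\eta\Big(a_1^{-r-1}+a_2^{-r-1}+(M_{34}^2+M_{35}^2)\,a_3^{-r-1}\Big)+o(1/\eta).
\]
Over integer designs, the sum $\sum_ia_i^{-r}$ is smallest exactly at the permutations of $(\nu,\nu,\nu+1)$. Among those, the coefficient of $1/\eta$ is smallest exactly when
\begin{equation}\label{eq:class}
a_3=\nu,\qquad\{a_1,a_2\}=\{\nu,\nu+1\},\qquad M_{34}=M_{35}=0 .
\end{equation}
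There are finitely many choices for the six free weights. So, for large $\eta$, every design satisfying \eqref{eq:class} is better than every design that does not.

Under \eqref{eq:class}, $n_4$ and $n_5$ are even, and $M$ is block diagonal. Put
\[
X_a(q):=\begin{pmatrix}a&1\\1&q\end{pmatrix},\qquad\psi_a(q):=\tr X_a(q)^{-r}.
\]
Let $j:=n_4$ if $a_1=\nu$, and $j:=n_5$ otherwise. The objective value is
\[
\nu^{-r}+\psi_\nu(\eta+j)+\psi_{\nu+1}(\eta+\nu-j).
\]
As $q\to\infty$, the eigenvalues of $X_a(q)$ are $q+O(1/q)$ and $a+O(1/q)$. The unit eigenvector of the smaller one has squared second coordinate $q^{-2}+O(q^{-3})$. Hence
\[
\psi_a'(q)=-r\big(X_a(q)^{-r-1}\big)_{22}=-r\big(q^{-r-1}+a^{-r-1}q^{-2}\big)+o(q^{-2}).
\]
On $0\le j\le\nu$, the derivative of the objective with respect to $j$ is therefore
\[
-r\big(\nu^{-r-1}-(\nu+1)^{-r-1}\big)\eta^{-2}+o(\eta^{-2}),
\]
which is negative for large $\eta$.

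The upper bounds force $n_4\le\nu-2$. So the unique optimal design $z$ has $a_2=\nu$, $n_5=\nu$ and $n_4=0$. Now consider the design satisfying \eqref{eq:class} with $a_1=\nu$ and $n_4=\nu-2$. The only better design is $z$, which differs from it by $\nu/2-1$ on each of the rows $\e_4\pm\e_3$. Since $\nu$ is arbitrarily large, there is no finite test set.

For proximity, consider the relaxation without the two upper bounds $\nu/2-1$. The function $\tr M^{-r}$ is strictly convex in $M$, and the six free weights are determined by $M$, so the optimal solution is unique. By symmetry, it gives the same weight to the four rows $\e_4\pm\e_3$, $\e_5\pm\e_3$. As $\eta\to\infty$, its value of $a_3$ tends to $\nu+\frac13$, so this common weight tends to $(\nu+\frac13)/4<\nu/2-1$. For large $\eta$, it therefore satisfies the omitted bounds and is optimal for the relaxation. Its $\infty$-norm distance from $z$ is at least $\nu/4$, which is unbounded.
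\end{proof}

\end{document}
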